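\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\Ball}{\mathbb B}
\newcommand{\B}{\mathcal B}
\newcommand{\I}{\mathcal I}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\dist}{dist}

\title{Distributed Nash Equilibrium Seeking in Monotone Games:\\
Exponential Residual Decay at Any Positive Bandwidth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quantized Nash equilibrium (NE) seeking is known to converge exponentially at any positive bandwidth if the game mapping is strongly monotone and Lipschitz continuous. We remove both assumptions. We consider convex games that have continuous, possibly nonsmooth costs, a game mapping monotone on $\R^n$, and at least one NE. The players communicate over a fixed, known, strongly connected digraph whose error-free links carry $\B>0$ bits per second. We give a randomized algorithm that converges almost surely to the least-norm NE. Its equilibrium residual is $O(e^{-\gamma t})$, almost surely and in root mean square, where $\gamma=\B/(c_0n^8\log_2^2n)$ and $c_0$ is an absolute constant. The exponent is independent of the game, and the algorithm needs no constant of the game. Under strong monotonicity, the distance to the NE decays with the same exponent. An example shows that the residual cannot be replaced by the distance in general.
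\end{abstract}

\section{Introduction}

Noncooperative games model resource sharing in power systems, communication networks and markets. When a player hears only from its neighbors, a Nash equilibrium (NE) has to be found by a distributed algorithm. On digital links, that algorithm may send only a bounded number of bits per second. It is then natural to ask which games can be solved exponentially fast, and how much bandwidth this takes.

Nekouei, Nair and Alpcan \cite{NNA} studied quantized gradient play with all-to-all communication. Chen, Ma, Liang and Li \cite{CMLL} treated connected undirected graphs. They proved exponential convergence at every positive bandwidth, and bounded the bandwidth needed for a rate $\gamma$ by an affine function of $\gamma$. They assume a strongly monotone and Lipschitz game mapping with known constants, and known bounds on the initial states and the NE. Later work allows general compressors on digraphs \cite{CWYHS} and messages whose length is logarithmic in the dimension \cite{Ren}. To our knowledge, every exponential guarantee for NE seeking at a finite bit rate assumes Lipschitz continuity and some form of strong monotonicity, and its exponent deteriorates with the condition number. Rates for merely monotone games are available with unquantized messages \cite{TN}.

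Without a bit constraint, cutting-plane methods solve monotone problems to accuracy $2^{-L}$ with $O(L)$ cuts in fixed dimension \cite{Luthi,NOR}. The bit cost of such methods has been studied for convex optimization \cite{TL,Ghadiri} and for linear feasibility \cite{BKMS}. In a game, a cut is a sum of terms held by different players, and these terms may almost cancel in the coordinates of a thin ellipsoid. Sending $O(L)$ digits of each term costs $O(L^2)$ bits in total, which gives only an error $e^{-c\sqrt t}$ at time $t$. Randomized comparison finds the sign of a sum with $O(\log L)$ bits, and this is optimal for one comparison \cite{Viola}. The resulting $O(L\log L)$ bits still fall short. Exponential convergence requires an average cost per cut that is independent of $L$.

We obtain such a cost by never decoding a sum that saturates the quantizer. Saturation is cheap to detect, and monotonicity allows a cut to be recovered from the locations at which it occurs. The contributions are as follows.

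1) For convex games with continuous costs, a monotone game mapping and at least one NE, a randomized algorithm drives the equilibrium residual to zero exponentially at any positive bandwidth (Theorem~\ref{thm:main}). Compared with \cite{CMLL}, strong monotonicity, Lipschitz continuity, differentiability and the prior bounds are removed. Private constraints and known strongly connected digraphs are allowed.

2) The exponent depends only on the bandwidth and the dimension. In the games of \cite{CMLL}, the distance to the NE therefore decays with an exponent independent of the condition number and of the Laplacian spectrum (Corollary~\ref{cor}).

3) In each fixed dimension, the least bandwidth that gives residual rate $\gamma$ for this whole class is of exact order $\gamma$ (Theorem~\ref{thm:band}).

These gains have a price. The guarantees hold almost surely and in mean square, whereas those of \cite{CMLL} are deterministic. The exponent also has a large polynomial dependence on the dimension, so gradient schemes can be faster on well-conditioned games.

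Section~\ref{sec:problem} states the problem and Section~\ref{sec:alg} the algorithm. Section~\ref{sec:main} analyzes convergence and bandwidth. Section~\ref{sec:ex} gives an example and Section~\ref{sec:conc} concludes. The main geometric lemma is proved in the Appendix.

\emph{Notation.} Norms are Euclidean or spectral unless marked. $\Ball$ is the closed unit ball, $e_j$ is a coordinate vector, and $\sigma_{\min}$ is the least singular value. $P_X$ and $N_X$ are the projection onto and the normal cone of a closed convex set $X$. In counts of probes and bits, $O(\cdot)$ hides absolute constants only.

\section{Problem statement}\label{sec:problem}

A game $\Gamma$ has $N\ge2$ players. Player $i$ chooses $x_i\in X_i\subseteq\R^{n_i}$ and has cost $J_i(x_i,x_{-i})$. Only player $i$ knows $J_i$ and $X_i$. Put $n=\sum_in_i\ge N$ and $X=\prod_iX_i$.

\begin{definition}
A profile $x\in X$ is a NE if $J_i(x)\le J_i(y_i,x_{-i})$ for all $i$ and all $y_i\in X_i$. The set of NE is denoted by $X^*$.
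\end{definition}

\begin{assumption}\label{a1}
Each $X_i$ is nonempty, closed and convex. Each $J_i:\R^n\to\R$ is continuous, and is convex in $x_i$.
\end{assumption}

The game mapping is the set-valued map $F(x)=\prod_i\partial_{x_i}J_i(x)$. Player $i$ can evaluate $P_{X_i}$ and a fixed selection $f_i(x)\in\partial_{x_i}J_i(x)$ at any point. As in \cite{CMLL}, local computation is exact and takes no time.

\begin{assumption}\label{a2}
$X^*\neq\emptyset$, and $\ip{v-v'}{x-x'}\ge0$ for all $x,x'\in\R^n$, $v\in F(x)$ and $v'\in F(x')$.
\end{assumption}

\begin{assumption}\label{a3}
The communication digraph is fixed and strongly connected. The players know this graph and the dimensions $n_i$. Each edge carries one bit, without error, in each \emph{bit period} of $1/\B$ seconds.
\end{assumption}

The players may toss private coins, but they share no randomness. The games and graphs of \cite{CMLL} are included, with $X=\R^n$.

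We use two classical facts. A sum of two maximal monotone maps on $\R^n$, one of which has full domain, is maximal monotone \cite{Rock}. A maximal monotone map plus $\delta\,\mathrm{Id}$, with $\delta>0$, has exactly one zero \cite{Minty}.

By Assumption~\ref{a1}, $F$ is locally bounded and has a closed graph and nonempty compact convex values. It is therefore maximal monotone. Indeed, let $(x,v)$ be monotonically related to its graph. Testing at $x+sh$ and letting $s\downarrow0$ gives $\ip vh\le\max_{w\in F(x)}\ip wh$ for every $h$, so $v\in F(x)$. Consequently $T=F+N_X$ is maximal monotone, and $X^*=T^{-1}(0)$ is closed and convex. We write $x^*$ for its point of least norm.

\begin{definition}
The equilibrium residual of $x\in\R^n$ is
\[
\res(x)=\inf\{\|x-z\|+\|v\|:\ z\in X,\ v\in T(z)\}.
\]
\end{definition}

\begin{remark}\label{rem:res}
The residual vanishes exactly on $X^*$, and it controls the usual error measures.

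(i) If $F$ is $\mu$-strongly monotone, then $\|z-x^*\|\le\|v\|/\mu$ for $v\in T(z)$. Hence $\|x-x^*\|\le\max\{1,1/\mu\}\res(x)$.

(ii) If $X=\R^n$ and $F$ is $\theta$-Lipschitz, then $\|F(x)\|\le\max\{1,\theta\}\res(x)$.

(iii) For $v\in T(z)$ and $y_i\in X_i$, convexity gives $J_i(z)-J_i(y_i,z_{-i})\le\ip{v_i}{z_i-y_i}$. So if $X$ is bounded and the costs are $\theta$-Lipschitz on $X$, no player gains more than $\max\{2\theta,\operatorname{diam}X\}\res(x)$ by deviating from $x\in X$.
\end{remark}

\section{Algorithm design}\label{sec:alg}

The algorithm runs in epochs $k=0,1,\dots$. Epoch $k$ has precision
\[
L=L_k=2^k\lceil\log_2(4n)\rceil,\qquad \delta=2^{-L}\le\frac1{4n},
\]
and ends with a point $\hat x$ known to all players. The estimate $\boldsymbol x^i(t)$ of player $i$ is the output of the last completed epoch, and is initially $0$. Its action is the projection of its own block onto $X_i$. All choices below are made by fixed rules common to the players.

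\paragraph{Parameter design.}
Set
\begin{gather*}
\rho=\frac1{12n},\qquad r_0=\frac{\rho}{2\sqrt n},\qquad r=r_0^3,\qquad \eta=\frac r{10},\qquad a=\frac{\rho}{3\sqrt n},\qquad \Lambda=\frac{120}{r^2},\\
Q=\lceil(\Lambda+1)n^{3/2}/\rho\rceil,\qquad m=2Q+1,\qquad \varepsilon=\delta^{20},\qquad K=2c_1n^7\lceil\log_2n\rceil L .
\end{gather*}
Here $c_1$ is an absolute positive integer fixed in Lemma~\ref{lem:search}. The number $m$ of quantization levels is the same in every epoch, and $\log m=O(\log n)$.

At the start of an epoch, player $i$ finds the largest $s_i\in\{0,\dots,L\}$ such that
\[
\|f_i(\pm50n^22^se_j)\|\le2^L\qquad\text{for all }j\le n\text{ and all integers }1\le s\le s_i .
\]
The players then agree on the radius $R=2^{\min_is_i}$. They work with the regularized and penalized map
\[
\Phi(x)=F(x)+\delta x+\delta^{-9}(x-P_Xx).
\]
Let $\varphi$ be its selection with blocks $\varphi_i(x)=f_i(x)+\delta x_i+\delta^{-9}(x_i-P_{X_i}x_i)$. Player $i$ can evaluate $\varphi_i$.

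\paragraph{Quantizer.}
The players hold a common ellipsoid $c+A\Ball$, where $A\in\R^{n\times d}$ has rank $d$, and a common scale $\lambda>0$. Let $A_i$ be the rows of $A$ that belong to player $i$, and put
\[
g(u)=A^T\varphi(c+Au)=\sum_iA_i^T\varphi_i(c+Au),\qquad \nu(u)=g(u)/\|g(u)\|.
\]
In a \emph{probe} at $u\in\R^d$, player $i$ rounds $A_i^T\varphi_i(c+Au)/\Delta$ to a nearest vector $k_i\in\Z^d$, where $\Delta=\rho\lambda n^{-3/2}$. Put $S=\sum_ik_i$. The \emph{answer} to the probe is $S$ if $\|S\|_\infty\le Q$, and is the symbol \emph{saturated} otherwise. An unsaturated point is called \emph{small} if $\|\Delta S\|\le3\lambda/2$, and \emph{readable} if not. Since $\|\Delta S-g(u)\|\le\rho\lambda/2$,
\begin{equation}\label{eq:probe}
\begin{aligned}
u\text{ small}&\ \Longrightarrow\ \|g(u)\|\le2\lambda,\\
u\text{ readable}&\ \Longrightarrow\ \|g(u)\|\ge\lambda\ \text{ and }\ \big\|S/\|S\|-\nu(u)\big\|\le\rho,\\
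u\text{ saturated}&\ \Longrightarrow\ \|g(u)\|\ge\Lambda\lambda .
\end{aligned}
\end{equation}

\paragraph{Search.}
The search has $n$ stages, on nested affine subspaces $H$ of dimensions $d=n,\dots,1$. A stage starts with $c=P_H0$, $\lambda=12\delta^{-15}/r$ and $A=RU$, where the columns of $U$ are an orthonormal basis of $H-H$. It also keeps an inner ellipsoid $\I$, initially $c+r_0A\Ball$. The points $\pm\rho e_j\in\R^d$ are called \emph{vertices}.

While $\sigma_{\min}(A)>\varepsilon$, choose a unit vector $h$ as follows.
\begin{itemize}
\item[(a)] If some vertex $p$ has $\|c+Ap\|>R$, let $h$ be the direction of $A^T(c+Ap)$. Otherwise probe all vertices and use (b) or (c).
\item[(b)] If all vertices are small, halve $\lambda$ and probe them again, until some vertex is not small. Let $h=S/\|S\|$ for that vertex, and reset $\I=c+r_0A\Ball$.
\item[(c)] If some vertex $p$ is not small at the first attempt, obtain $h$ from the recovery rule below.
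\end{itemize}
Then update
\begin{equation}\label{eq:update}
c\leftarrow c-\tau Ah,\qquad A\leftarrow AW,\qquad\lambda\leftarrow\Lambda\lambda,
\end{equation}
where
\[
\tau=\frac{1-3\rho}{2(n+1)},\qquad
W=\sqrt{1+\tfrac1{2n^2}}\,\Big(I_d-hh^T+\sqrt{\tfrac n{n+1}}\,hh^T\Big).
\]
When $\sigma_{\min}(A)\le\varepsilon$, take a unit vector $v$ with $\|Av\|\le\varepsilon$ and pass to $H'=c+A(v^\perp)$. After the last stage, $H'$ is a point. The output $\hat x$ is this point if its norm is at most $R$, and is $0$ otherwise.

\paragraph{Recovery rule.}
Let $c+Ay$ be the center of $\I$. We will show that $y$ is small. Bisect the segment $[y,p]$, keeping one small and one non-small endpoint, until these endpoints $q$ and $q'$ satisfy $\|q-q'\|\le\eta$. Put $w=(1-\eta)q+\eta y$ and $z=q'$. Repeat the following.
\begin{itemize}
\item If $z$ is readable, return its $S/\|S\|$.
\item If $z$ is saturated, put $D=\|z-w\|$ and $h=(z-w)/D$. For an orthonormal basis $b_1,\dots,b_{d-1}$ of $h^\perp$, probe the points
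\begin{equation}\label{eq:base}
z-a^2Dh\pm aDb_j .
\end{equation}
If all are small, return $h$. Otherwise replace $z$ by one that is not small.
\end{itemize}

Given $R$, any list of claimed answers, right or wrong, determines the next probe. If wrong answers make an instruction undefined, the search stops with output $0$. After stopping, it makes dummy probes with all $k_i=0$.

\paragraph{Quantized communication process.}
Fix one spanning tree directed towards player 1 and one directed away from it. To add vectors of at most $n$ residues modulo $m$, partial sums are passed up the first tree and the total is passed down the second. Both trees have depth less than $n$. With the entries pipelined, such a \emph{network sum} takes $O(n\log n)$ bit periods.

Let $P$ be the least prime above $2^{10K}$. In each epoch, player 1 draws $(\alpha,\beta)$ uniformly from $\Z_P^2$ and sends it down the tree. The numbers $\alpha\beta^\ell\bmod P$, $1\le\ell\le8nK^2$, are divided into $4K$ consecutive blocks of length $2nK$.

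A \emph{zero test} of an integer vector $v=\sum_iv_i$, padded to length $2nK$, uses the next block $\omega$. Player $i$ rounds $m\ip\omega{v_i}/P$ to a nearest integer. The test accepts if the network sum of these integers is within $N/2$ of $0$ modulo $m$. Thus $v=0$ is always accepted, and
\begin{equation}\label{eq:test}
\text{acceptance}\ \Longrightarrow\ \dist(\ip\omega v/P,\Z)\le N/m\le2^{-14}.
\end{equation}

The players keep a common list of claimed answers, initially empty, and perform the following step $2K$ times.

(i) \emph{Encoder.} For the next probe determined by the list, a network sum of the $k_i$ gives the vector $\hat S\equiv S\pmod m$ with $\|\hat S\|_\infty\le Q$. Two zero tests follow. Test A is applied to the concatenation of the vectors $S_j-\hat S_j$, where $\hat S_j$ runs over the numerical entries of the list and $S_j$ is the true sum of the corresponding probe. Test B is applied to $S-\hat S$. In both tests, player 1 subtracts the public vectors from its own terms.

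(ii) \emph{Decoder.} If A rejects, delete the last entry of the list. Otherwise append $\hat S$ if B accepts, and append \emph{saturated} if B rejects.

The epoch returns the output of the search on the first $K$ entries of the final list. If these do not determine an output, it returns $0$.

\begin{remark}
Several ingredients are known. Zooming quantizers appear in \cite{BL} and modular ones in \cite{Davies}. The update \eqref{eq:update} is a shallow-cut ellipsoid step, and passing to a hyperplane when the ellipsoid is thin is also classical \cite{GLS}. The points \eqref{eq:base} adapt the pyramid construction of Yudin and Nemirovski \cite{NY}; see also \cite[Section 4.3]{GLS}. Sums are tested by almost linear hashing as in \cite{Viola}, with the short seed of \cite{AGHP}. The backtracking decoder follows \cite{FRPU,HR}. The new step is to use saturation of a monotone map in place of a membership oracle. The inner ellipsoid and the scale rule make this possible with a number of quantization levels that does not grow with $L$.
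\end{remark}

\section{Main results}\label{sec:main}

Section~\ref{sec:conv} proves convergence, and Section~\ref{sec:band} relates the rate to the bandwidth. Assumptions~\ref{a1}--\ref{a3} hold throughout.

\subsection{Convergence analysis}\label{sec:conv}

Put
\[
C_\Gamma=\|x^*\|+2,\qquad
M_\Gamma=\max\Big\{4n,\ 4C_\Gamma,\ \sup\{\|v\|:v\in F(x),\ \|x\|\le200n^2C_\Gamma\}\Big\}.
\]
These finite numbers are used only in the analysis. An epoch is \emph{good} if $2^L\ge M_\Gamma$.

We first record that a monotone map is bounded inside a cross-polytope by its values at the corners.

\begin{lemma}\label{lem:vertex}
Let $\Psi$ be a monotone map on $\R^d$, $d\le n$, and let $\varrho>0$. Suppose each set $\Psi(\pm\varrho e_j)$ contains a vector of norm at most $M$. Then $\|v\|\le3\sqrt nM$ whenever $v\in\Psi(u)$ and $\|u\|\le\varrho/(2\sqrt n)$.
\end{lemma}

\begin{proof}
Choose $p=\pm\varrho e_j$ with $\ip vp\ge\varrho\|v\|/\sqrt n$. By monotonicity,
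\[
\frac{\varrho\|v\|}{2\sqrt n}\le\ip v{p-u}\le M\|p-u\|\le\frac{3\varrho M}2 .\qedhere
\]
\end{proof}

Let $x_\delta$ be the zero of $T+\delta\,\mathrm{Id}$. For an affine subspace $H$, let $x_H$ be the zero of $\Phi+N_H$. Since $\Phi$ is $\delta$-strongly monotone,
\begin{equation}\label{eq:minty}
\ip{\varphi(x)}{x-x_H}\ge\delta\|x-x_H\|^2\qquad(x\in H).
\end{equation}
The next lemma controls the errors caused by the penalty and by passing to subspaces.

\begin{lemma}\label{lem:reg}
In a good epoch the following hold.
\begin{itemize}
\item[(i)] $2C_\Gamma\le R\le\delta^{-1}$, and $\|\varphi\|\le\delta^{-14}$ on $\Omega=25n^{3/2}R\,\Ball$.
\item[(ii)] $\|x_\delta\|\le\|x^*\|$ and $\|x_{\R^n}-x_\delta\|\le\delta/2$.
\item[(iii)] If $H'\subseteq H$ are affine subspaces with $\|x_H\|\le R/2$ and $\dist(x_H,H')\le\varepsilon$, then $\|x_{H'}-x_H\|\le\delta/n$.
\end{itemize}
\end{lemma}

\begin{proof}
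(i) The least power of two that is at least $2C_\Gamma$ is at most $4C_\Gamma\le2^L$. By the definition of $M_\Gamma$, every player passes the radius test up to that power. This gives the bounds on $R$. Lemma~\ref{lem:vertex} with $\varrho=50n^2R$ bounds $F$ on $\Omega$ by $3\sqrt{nN}\,\delta^{-1}\le\delta^{-2}$. On $\Omega$, both $\|x\|$ and $\|x-P_Xx\|\le\|x-x^*\|$ are at most $26n^{3/2}R\le\delta^{-4}$. Hence $\|\varphi\|\le\delta^{-2}+\delta^{-3}+\delta^{-13}\le\delta^{-14}$.

(ii) Monotonicity of $T$ gives $\ip{x_\delta}{x_\delta-x^*}\le0$, so $\|x_\delta\|\le\|x^*\|$. There is $\xi\in F(x_\delta)+\delta x_\delta$ with $-\xi\in N_X(x_\delta)$, and $\|\xi\|\le\delta^{-2}+1\le\delta^{-3}$. Write $z=x_{\R^n}$ and $s=\|z-P_Xz\|$. Strong monotonicity of $F+\delta\,\mathrm{Id}$ gives
\[
\delta\|z-x_\delta\|^2\le\ip{-\delta^{-9}(z-P_Xz)-\xi}{z-x_\delta}
\le-\delta^{-9}s^2+\|\xi\|s\le\delta^3/4 .
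\]

(iii) Let $x'=P_{H'}x_H$ and $s=\delta/(2n)\ge2\delta^2$. Suppose $\|x_{H'}-x'\|>s$. Let $x$ be the point of $[x',x_{H'}]$ at distance $s$ from $x'$, so that $x\in\Omega$. Inequality \eqref{eq:minty} for $H'$ gives $\ip{\varphi(x)}{x-x'}\le0$. The same inequality for $H$ then gives
\[
\delta^5\le\delta(s-\varepsilon)^2\le\ip{\varphi(x)}{x-x_H}\le\ip{\varphi(x)}{x'-x_H}\le\delta^{-14}\varepsilon=\delta^6,
\]
a contradiction. Hence $\|x_{H'}-x_H\|\le s+\varepsilon\le\delta/n$.
\end{proof}

The following lemma says that the number of probes is linear in $L$. It is proved in the Appendix.

\begin{lemma}\label{lem:search}
The absolute constant $c_1$ can be chosen so that the following holds in every good epoch. With correct answers, the search stops after at most $K$ probes, every probe satisfies $\|S\|_\infty+Q\le2^K$, and $\|\hat x-x_\delta\|\le2\delta$.
\end{lemma}

Next we show that the decoder supplies the correct answers.

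\begin{lemma}\label{lem:decode}
In a good epoch, with probability at least $1-2^{-K}$, the final list begins with $K$ correct answers.
\end{lemma}

\begin{proof}
First fix $K/2$ distinct tests, and for each of them a vector $v^{(j)}$ that is nonzero modulo $P$. The function
\[
\psi(\xi)=2\Big|2^{-11}\sum_{l=0}^{2^{11}-1}e^{2\pi\mathrm il\xi}\Big|^2
\]
is nonnegative, and is at least $1$ when $\dist(\xi,\Z)\le2^{-14}$. Its Fourier coefficients are nonnegative and sum to $2$. The constant coefficient is $2^{-10}$, and all frequencies have modulus less than $2^{11}<P$.

By \eqref{eq:test}, the probability that all these tests accept is at most $\E\prod_j\psi(\ip{\omega^{(j)}}{v^{(j)}}/P)$. Expand the product. The blocks $\omega^{(j)}$ use distinct powers of $\beta$. So each nonzero tuple of frequencies gives a character $e^{2\pi\mathrm i\alpha\chi(\beta)/P}$, where $\chi$ is a nonzero polynomial over $\Z_P$ of degree at most $8nK^2\le2^K$. Its mean is $\Pr\{\chi(\beta)=0\}\le2^{-9K}$. Therefore
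\begin{equation}\label{eq:hash}
\Pr\{\text{all $K/2$ tests accept}\}\le2^{-5K}+2^{K/2}2^{-9K}\le2\cdot2^{-5K}.
\end{equation}

Now let $V$ be the length of the longest correct prefix of the list, minus the number of remaining entries. Each step changes $V$ by $\pm1$. Call the step \emph{bad} if $V$ decreases.

Suppose the list is correct. Then A accepts. If B rejects, then $S\ne\hat S$, so $\|S\|_\infty>Q$ and the appended answer is correct. The step is thus bad only if B accepts $S-\hat S\ne0$. This vector is nonzero modulo $P$ by Lemma~\ref{lem:search}.

Suppose the list is incorrect. Its first wrong entry arose in the way just described, so the vector in test A is nonzero modulo $P$. The step is bad only if A accepts.

Each step has three possible outcomes: delete, append a number, or append \emph{saturated}. For a fixed game, the string of $2K$ outcomes determines every list and every tested vector. A given string with more than $K/2$ bad steps can occur only if $K/2$ specified tests accept specified vectors that are nonzero modulo $P$. By \eqref{eq:hash}, all such strings together have probability at most $2\cdot9^K2^{-5K}\le2^{-K}$. Otherwise the final value of $V$ is at least $2K-K=K$.
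\end{proof}

\begin{theorem}\label{thm:main}
There is an absolute constant $c_0$ with the following property. Let Assumptions~\ref{a1}--\ref{a3} hold with any $\B>0$, and put
\[
\gamma=\frac{\B}{c_0\,n^8\log_2^2n}.
\]
For every player $i$ and every $t\ge\gamma^{-1}\ln M_\Gamma$, the algorithm of Section~\ref{sec:alg} satisfies
\begin{equation}\label{eq:main}
\res(\boldsymbol x^i(t))\le C_\Gamma e^{-\gamma t}
\end{equation}
with probability at least $1-e^{-4\gamma t}$, and
\[
\E\big[\res(\boldsymbol x^i(t))^2\big]\le2C_\Gamma^2e^{-2\gamma t}.
\]
Almost surely, \eqref{eq:main} holds for all large $t$ and $\boldsymbol x^i(t)\to x^*$. The same statements hold for the profile of actions.
\end{theorem}

\begin{proof}
Agreeing on $R$ along the trees takes $O(n\log L)$ bit periods, and sending the seed takes $O(K+n)$. The $2K$ steps take $O(Kn\log n)$. By idling, we let every epoch last exactly $\kappa L$ bit periods, where $\kappa=O(n^8\log^2n)$ is an integer depending only on $n$. Choose $c_0$ so that $\gamma\le\B\ln2/(4\kappa)$.

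Epoch $k$ ends at $t_k=\kappa(2L_k-L_0)/\B$. Since $\gamma t_0\le\frac14\ln(8n)\le\ln M_\Gamma$, each time $t$ in the theorem lies in some interval $[t_k,t_{k+1})$. There $t<4\kappa L_k/\B$, so
\[
\delta=2^{-L_k}\le e^{-\gamma t}\le1/M_\Gamma .
\]
Thus epoch $k$ is good. By Lemmas~\ref{lem:search} and~\ref{lem:decode}, its output satisfies $\|\hat x-x_\delta\|\le2\delta$, except with probability at most $2^{-K}\le\delta^4$. Since $-\delta x_\delta\in T(x_\delta)$, this implies
\[
\res(\hat x)\le2\delta+\delta\|x^*\|=C_\Gamma\delta .
\]
In every case $\|\hat x\|\le\delta^{-1}$, so $\res(\hat x)\le\|\hat x-x^*\|\le C_\Gamma/\delta$. Hence $\E[\res(\hat x)^2]\le2C_\Gamma^2\delta^2$.

The failure probabilities are summable over the epochs, so almost surely only finitely many epochs fail. As $\delta\to0$, every cluster point of the bounded family $x_\delta$ is a zero of $T$ of norm at most $\|x^*\|$. Thus $x_\delta\to x^*$, which proves the almost sure statements. Finally, the profile of actions is $P_X\hat x$, and this point is at least as close to $x_\delta$ and to $x^*$ as $\hat x$ is.
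\end{proof}

\begin{corollary}\label{cor}
In the setting of Theorem~\ref{thm:main}, the following hold.
\begin{itemize}
\item[(i)] If $F$ is $\mu$-strongly monotone, then $\|\boldsymbol x^i(t)-x^*\|=O(e^{-\gamma t})$ almost surely. Moreover, for $t\ge\gamma^{-1}\ln M_\Gamma$,
\[
\E\|\boldsymbol x^i(t)-x^*\|^2\le2\max\{1,\mu^{-2}\}\,C_\Gamma^2e^{-2\gamma t}.
\]
\item[(ii)] Suppose that, for some $C$ and $\vartheta\in(0,1]$, we have $\dist(z,X^*)\le C\|v\|^\vartheta$ whenever $v\in T(z)$ and $(z,v)$ is near $(x^*,0)$. Then $\dist(\boldsymbol x^i(t),X^*)=O(e^{-\vartheta\gamma t})$ almost surely.
\end{itemize}
\end{corollary}

\begin{proof}
Part (i) follows from Remark~\ref{rem:res}(i). For (ii), use the pair $(x_\delta,-\delta x_\delta)$. In every late successful epoch it gives $\dist(\hat x,X^*)\le2\delta+C(\delta\|x^*\|)^\vartheta$.
\end{proof}

If $F$ is affine and $X$ is polyhedral, the condition in (ii) holds with $\vartheta=1$, because polyhedral multifunctions are locally upper Lipschitz \cite{Robinson}. This covers, for example, all two-player zero-sum matrix games.

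\subsection{Quantitative analysis on bandwidth}\label{sec:band}

By a \emph{scheme} we mean any rule in which a player's messages and estimates depend only on its own cost, action set and coins, and on the bits it has received.

\begin{definition}
Fix the graph and the dimensions $n_i$. A scheme has rate $\gamma$ if, for every $M$, there are $C$ and $t'$ such that
\[
\E[\res(\boldsymbol x^i(t))^2]\le C^2e^{-2\gamma t}
\]
for all $i$, all $t\ge t'$, and all games that satisfy Assumptions~\ref{a1}--\ref{a2} and $M_\Gamma\le M$. The infimum of the bandwidths that admit such a scheme is $\B_{\min}(\gamma)$.
\end{definition}

\begin{theorem}\label{thm:band}
Under Assumption~\ref{a3}, for every $\gamma>0$,
\[
\gamma\log_2e\ \le\ \B_{\min}(\gamma)\ \le\ c_0n^8(\log_2n)^2\,\gamma .
\]
\end{theorem}

\begin{proof}
The upper bound is Theorem~\ref{thm:main}. For the lower bound, take $X=\R^n$ and $J_i=\frac12\|x_i-\theta_i\|^2$ with $\theta\in[0,1]^n$. Then $M_\Gamma$ is bounded uniformly and $\res(x)=\|x-\theta\|$. Fix $\theta_1$ and draw $\theta_{-1}$ uniformly. For fixed coins, $\boldsymbol x^1(t)$ takes at most $2^{(N-1)(\B t+1)}$ values. For $t\ge t'$, Markov's inequality puts it within $2Ce^{-\gamma t}$ of $\theta$ with probability at least $3/4$. Comparing volumes gives
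\[
3/4\le2^{(N-1)(\B t+1)}\,(4Ce^{-\gamma t})^{n-n_1}.
\]
Let $t\to\infty$ and use $n-n_1\ge N-1$.
\end{proof}

\begin{remark}
The lower bound is the standard counting bound and is also noted in \cite{CMLL}. The upper bound there is affine in $\gamma$, with coefficients that depend on the monotonicity constant, the Lipschitz constant and the Laplacian. The upper bound here is linear in $\gamma$ and depends only on $n$.
\end{remark}

\section{An example}\label{sec:ex}

Consider two players with $X_1=X_2=[-1,1]$ and
\[
J_1=\tfrac12(x_1-x_2)^2-\theta_1x_1,\qquad J_2=\tfrac12(x_1-x_2)^2+\theta_2x_2,
\]
where $\theta_1\ne\theta_2$ are private numbers in $[0,\frac12]$. The game mapping
\[
F(x)=(x_1-x_2-\theta_1,\ x_2-x_1+\theta_2)
\]
is monotone. It is constant along $(1,1)$, so it is not strongly monotone. The optimality conditions give the unique NE
\[
x^*=(1,\,1-\theta_2)\ \text{ if }\theta_1>\theta_2,\qquad
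x^*=(\theta_1-1,\,-1)\ \text{ if }\theta_1<\theta_2 .
\]
Its location is decided by the sign of $F_1+F_2=\theta_2-\theta_1$, a sum whose terms may cancel to any number of digits.

The constants $C_\Gamma$ and $M_\Gamma$ are bounded over this family. Theorem~\ref{thm:main} therefore gives one exponential bound on the residual for all these games. By Remark~\ref{rem:res}(iii), it also bounds the gain from deviating. Corollary~\ref{cor}(ii) gives exponential convergence in distance for each game, with a prefactor that depends on the game. The next result shows that this dependence cannot be avoided. In particular, Theorem~\ref{thm:main} would be false with the distance in place of the residual.

\begin{proposition}
For every scheme, every bandwidth and every time $t$, some game in this family has $\E\|\boldsymbol x^2(t)-x^*\|\ge1/2$.
\end{proposition}

\begin{proof}
There are finitely many transcripts $\pi$ up to time $t$. Since the coins are private, the probability of $\pi$ factors as $p_\pi(\theta_1)q_\pi(\theta_2)$, with both factors in $[0,1]$. By compactness of a finite-dimensional cube, there are $\theta_1<\theta_1'$ with $\sum_\pi|p_\pi(\theta_1)-p_\pi(\theta_1')|\le1/3$. Choose $\theta_2$ strictly between them. The laws of $\boldsymbol x^2(t)$ in the two games differ by at most $1/3$ in total variation, while the two equilibria are at least $3/2$ apart. The two expected errors thus sum to at least $\frac23\cdot\frac32=1$.
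\end{proof}

\section{Conclusions}\label{sec:conc}

In convex games with continuous costs, monotonicity and the existence of a NE suffice for exponential decay of the equilibrium residual at any positive bandwidth. The algorithm is randomized, runs on any fixed and known strongly connected digraph, and has an exponent independent of the game. We have not determined the best dependence on $n$ in Theorem~\ref{thm:band}. We also leave open whether a deterministic scheme can achieve an exponential rate on the same class.

\section{Appendix}

We prove Lemma~\ref{lem:search}. Fix a good epoch and assume that all answers are correct. Steps 1--4 concern one stage, on a subspace $H$ with $\|x_H\|\le R/2$.

Define $u^*$ by $x_H=c+Au^*$, and let $Y=\{u:c+Au\in\I\}$. The map $g$ is monotone. Using this and \eqref{eq:minty}, we have, whenever $g(z)\ne0$,
\begin{equation}\label{eq:key}
\ip{\nu(z)}{u^*-z}\le0,\qquad
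\ip{\nu(z)}{u-z}\le\frac{\|g(u)\|}{\|g(z)\|}\,\|u-z\|\quad(u\in\R^d).
\end{equation}
We prove by induction that, at the start of the stage and after each update,
\begin{equation}\label{eq:inv}
\{u^*\}\cup Y\subseteq\Ball,\qquad \I\subseteq R\Ball,\qquad \|g\|\le r\lambda/12\ \text{ on }Y.
\end{equation}
At the start, both $\|c\|$ and $\|x_H-c\|$ are at most $\|x_H\|\le R/2$. Also $\|g\|\le R\delta^{-14}\le r\lambda/12$ on $Y$ by Lemma~\ref{lem:reg}(i). So \eqref{eq:inv} holds initially.

\medskip\noindent\textbf{Step 1.} We show that
\begin{equation}\label{eq:ell}
\{u\in\Ball:\ip hu\le3\rho\}\subseteq-\tau h+W\Ball,\qquad \|W\|\le e^{1/(4n^2)},\qquad \det W\le e^{-1/(8n)},
\end{equation}
and that \eqref{eq:inv} implies
\begin{equation}\label{eq:ball}
y+r\Ball\subseteq Y .
\end{equation}

Write $u=sh+u_\perp$ with $u_\perp\perp h$. For $u$ in the first set of \eqref{eq:ell}, we have $(s+1)(s-3\rho)\le0$. Add $1/n$ times this inequality to $\|u\|^2\le1$ and complete the square. Since $3\rho=1/(4n)$, this gives
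\[
\|u_\perp\|^2+\Big(1+\frac1n\Big)(s+\tau)^2\le1+\frac{3\rho}n+\frac1{4n^2}=1+\frac1{2n^2},
\]
which is the inclusion. The bound on $\|W\|$ is immediate. For $n\ge2$ we have $\ln(1+1/n)\ge3/(4n)$, so $\ln\det W\le\frac1{4n}-\frac3{8n}$.

Suppose $\ell$ updates have occurred since $\I$ was last set, and let $\Pi$ be the product of their matrices $W$. Then $Y=y+r_0\Pi^{-1}\Ball$. The inclusion $Y\subseteq\Ball$ gives $r_0^d\le\det\Pi\le e^{-\ell/(8n)}$. Hence $\ell\le8n^2\ln(1/r_0)$, and $\|\Pi\|\le e^{\ell/(4n^2)}\le r_0^{-2}$. This proves \eqref{eq:ball}.

\medskip\noindent\textbf{Step 2.} Assume \eqref{eq:inv}. We show that the recovery rule makes $O(n^4\log n)$ probes, all in $2\Ball$, and returns $h$ with
\begin{equation}\label{eq:cut}
\ip hu\le3\rho\qquad\text{for all }u\in\{u^*\}\cup Y.
\end{equation}

By \eqref{eq:inv} and \eqref{eq:probe}, the point $y$ is small. The bisection takes $O(\log n)$ probes, all in $\Ball$. It gives $\|q-w\|\le2\eta$ and $\|q'-w\|\le3\eta$. Each point \eqref{eq:base} has distance
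\[
D\sqrt{1-a^2+a^4}\le D\sqrt{1-a^2/2}
\]
from $w$. All later probes therefore lie in $w+3\eta\Ball\subseteq2\Ball$, and at all times
\begin{equation}\label{eq:near}
\|z-q\|\le5\eta=r/2 .
\end{equation}

Let $z$ be saturated, and write $\nu=\nu(z)$. The points $q$ and $y+r\nu$ lie in $\Ball$, and $\|g\|\le2\lambda$ at both. Apply \eqref{eq:key} to them and combine the results with weights $1-\eta$ and $\eta$. This yields $\ip\nu{w-z}+\eta r\le6/\Lambda=\eta r/2$, so
\begin{equation}\label{eq:away}
D\ge\ip\nu{z-w}\ge\eta r/2 .
\end{equation}
The distance to $w$ starts at most at $3\eta$ and contracts by $\sqrt{1-a^2/2}$ in each round. By \eqref{eq:away}, the rule stops after $O(a^{-2}\ln(6/r))=O(n^3\log n)$ rounds. Each round has fewer than $2n$ probes.

Now let $z$ be the final point and $\nu=\nu(z)$. We claim that $\|h-\nu\|\le\rho$. If $z$ is readable, this is \eqref{eq:probe}. Otherwise $z$ is saturated and all points \eqref{eq:base} are small. They lie within $2aD$ of $z$, so \eqref{eq:key} gives
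\[
-a^2D\ip\nu h+aD\,|\ip\nu{b_j}|\le4aD/\Lambda .
\]
Hence $|\ip\nu{b_j}|\le a+4/\Lambda\le2a$. Also $\ip\nu h>0$ by \eqref{eq:away}. It follows that
\[
\|h-\nu\|^2\le2\big(1-\ip\nu h^2\big)\le8na^2\le\rho^2,
\]
which proves the claim. This includes the case $d=1$, where there are no points \eqref{eq:base}.

Since $\|g(z)\|\ge\lambda$, \eqref{eq:key} and \eqref{eq:inv} give
\begin{equation}\label{eq:sep}
\ip\nu{u-z}\le r/4\qquad\text{for all }u\in\{u^*\}\cup Y .
\end{equation}
Taking $u=y+r\nu$ and using \eqref{eq:near}, we get $\ip\nu{q-y}\ge r/4>0$. As $q$ lies on $[y,p]$, this implies $\ip\nu{p-q}\ge0$. Therefore
\[
\ip\nu z\le\ip\nu q+r/2\le\ip\nu p+r/2\le\rho+r/2 .
\]
With \eqref{eq:sep} and $\|u\|\le1$, we conclude that $\ip hu\le2\rho+3r/4\le3\rho$. This is \eqref{eq:cut}.

\medskip\noindent\textbf{Step 3.} We show that each iteration preserves \eqref{eq:inv}.

In case (a), put $x_p=c+Ap$. For $u\in\{u^*\}\cup Y$ we have $\|c+Au\|\le R<\|x_p\|$, so $\ip{A^Tx_p}{u-p}<0$. Thus $h$ is well defined and \eqref{eq:cut} holds. In case (c), \eqref{eq:cut} holds by Step 2.

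Consider case (b). If all vertices are small at a scale $\lambda$, strong monotonicity gives
\[
4\delta\rho^2\varepsilon^2\le\ip{g(\rho e_1)-g(-\rho e_1)}{2\rho e_1}\le8\rho\lambda .
\]
So the halving terminates. Since $\lambda$ decreases nowhere else, throughout the stage
\begin{equation}\label{eq:floor}
\lambda\ge\delta\rho\varepsilon^2/4 .
\end{equation}
Let $\lambda$ be the scale at which the halving stops. All vertices were small at scale $2\lambda$, so $\|g\|\le4\lambda$ at each of them. Hence the selected vertex $p$ is readable. By \eqref{eq:probe} and \eqref{eq:key},
\[
\ip h{u^*}\le\ip{\nu(p)}p+\rho\le2\rho .
\]
The new set $Y=r_0\Ball$ also satisfies \eqref{eq:cut}. It lies in the convex hull of the vertices, so the new $\I$ lies in $R\Ball$. By Lemma~\ref{lem:vertex}, $\|g\|\le12\sqrt n\lambda$ on $Y$.

In all three cases, \eqref{eq:cut} holds and $\|g\|\le12\sqrt n\lambda$ on $Y$ just before the update. By \eqref{eq:ell}, the new ellipsoid contains $x_H$ and $\I$. At each fixed point of $H$, the update multiplies $g$ by $W^T$, and $\|W\|\le2$. Since $24\sqrt n\le10/r=r\Lambda/12$, the last condition of \eqref{eq:inv} holds at the new scale $\Lambda\lambda$. This completes the induction.

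\medskip\noindent\textbf{Step 4.} We count the probes of the stage and bound their sums.

After $\ell$ updates, the product of the singular values of $A$ is at most $R^de^{-\ell/(8n)}$. The stage therefore has at most $1+8n^2\ln(R/\varepsilon)=O(n^2L)$ iterations. Each multiplies $\lambda$ by $\Lambda$ once. By \eqref{eq:floor}, the total number of halvings is at most
\[
O(n^2L)\log_2\Lambda+\log_2\frac{48\,\delta^{-15}}{r\delta\rho\varepsilon^2}=O(n^2L\log n).
\]
Each halving costs at most $2n$ probes. Together with Step 2, the stage makes $O(n^6L\log n)$ probes.

Probes occur only when all vertices are mapped into $R\Ball$. Then $\|c\|\le R$ and $\|Ae_j\|\le R/\rho$, so $\|A\|\le12n^{3/2}R$. Every probed point $u$ lies in $2\Ball$, and hence $c+Au\in\Omega$. Lemma~\ref{lem:reg}(i) and \eqref{eq:floor} now give
\[
\|S\|_\infty\le\frac{n^{3/2}}\rho\Big(\frac{12n^{3/2}\delta^{-15}}\lambda+1\Big)\le2^{O(L)} .
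\]
Also $Q\le2^{O(L)}$, because $n\le2^L$.

\medskip\noindent\textbf{Step 5.} We combine the stages.

At the end of a stage, $u^*\in\Ball$ gives
\[
\dist(x_H,H')\le|\ip{u^*}v|\,\|Av\|\le\varepsilon .
\]
By Lemma~\ref{lem:reg}(iii), $\|x_{H'}-x_H\|\le\delta/n$. Starting from Lemma~\ref{lem:reg}(ii), induction over the $n$ stages shows that every subspace reached satisfies
\[
\|x_H-x_\delta\|\le3\delta/2,\qquad \|x_H\|\le\|x^*\|+3\delta/2\le R/2 .
\]
So the hypothesis of Steps 1--4 holds in every stage. The last subspace is the single point $x_H$, which is therefore the output $\hat x$. Thus $\|\hat x-x_\delta\|\le2\delta$.

By Step 4, the search makes $O(n^7L\log n)$ probes in total, each with $\|S\|_\infty+Q\le2^{O(L)}$. A sufficiently large absolute constant $c_1$ gives Lemma~\ref{lem:search}. \qed

\end{document}
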